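# A grid-free discretization concept for control constrained problems and its complexity in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear quadratic elliptic control problems with box constraints are considered in arbitrary space dimension $n$. The Tikhonov parameter is $\alpha\in(0,1]$, the reaction coefficient is at least one, and the target is bounded and measurable. A randomized discretization is introduced which uses no grid for control, state or adjoint state. Its controls are admissible, and a volume averaged root mean square error $\varepsilon$ is reached with at most $(2/(\sqrt\alpha\,\varepsilon))^{29/\sqrt\alpha}$ values of the target per value of the control, independently of $n$. If the principal part is the Laplacian and the domain is convex, the arithmetic cost is linear in $n$. The order $\alpha^{-1/2}$ of the exponent is shown to be optimal among all randomized methods when variable coefficients and control and observation subdomains are admitted. With variable coefficients and full observation, the constraint $0\le u\le1$ alone raises the exponent from at most $2$ to at least $c\,\alpha^{-1/4}$ for small $\alpha$.

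**Key words.** Control constraints, variational discretization, multilevel Monte Carlo, curse of dimensionality, lower bounds

**AMS subject classification.** 49M25, 49N10, 65C05, 65Y20.

## 1 Introduction

The subject of this work is the control problem

$$\min_{u\in U_{\rm ad}}\hat J(u):=\frac12\|\chi_{\Omega_o}(\mathcal A^{-1}u-z)\|^2+\frac\alpha2\|u\|^2,\qquad U_{\rm ad}=\{u\in L^2(\Omega);\ u_a\le u\le u_b\}.\tag{1}$$

The following setting is used for (1) throughout.

- $\Omega\subset\mathbb R^n$ is bounded, open and convex, and $\|v\|^2:=|\Omega|^{-1}\int_\Omega v^2dx$.
- $\mathcal A=-\operatorname{div}(A\nabla\cdot)+c_0$ carries homogeneous Dirichlet conditions. The matrix $A$ is symmetric, measurable, bounded and uniformly positive definite, and $1\le c_0\in L^\infty(\Omega)$.
- The observation set $\Omega_o\subset\Omega$ and the bounds are measurable, with $-1\le u_a\le0\le u_b\le1$. A control subdomain is obtained by setting $u_a=u_b=0$ outside of it.
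- The target $z$ is a Borel function with $|z|\le1$, and $0<\alpha\le1$.

The unique solution is denoted by $u^*$.

Hinze [9] observed that the control in such a problem needs no Ansatz space. It suffices to discretize $\mathcal A^{-1}$ and to recover the control by pointwise projection. For $n\le3$ he obtained an error $\mathcal O(h^2)$ with linear finite elements. A grid has about $h^{-n}$ nodes, so this rate corresponds to $\varepsilon^{-n/2}$ unknowns, as for the state equation. In this sense control constraints cost nothing.

The state equation, however, can be solved at a given point from $\mathcal O(\varepsilon^{-2})$ random samples in every dimension. This raises two questions. Is the control problem also free of the curse of dimensionality? If so, do the constraints still cost nothing? The first answer turns out to be yes, and the second no.

**Definition 1.1.** A *method with $N$ evaluations* knows all data of (1) except $z$. Given $x\in\Omega$, it evaluates $z$ at no more than $N$ points, which may be chosen randomly and adaptively, and returns a number $\mathsf u(x)$. All its steps are measurable. It has *accuracy* $\varepsilon$ if $\mathbb E\|\mathsf u-u^*\|^2\le\varepsilon^2$ for every target with $|z|\le1$. The least $N$ for which this is possible is denoted by $N(\varepsilon)$.

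Methods which compute a whole function from $N$ values of $z$ are a special case.

**Main results:** The first theorem needs no smoothness and no assumption on the active set.

**Theorem 1.2.** Let $0<\varepsilon\le1$.

(a) For every problem (1),
$$N(\varepsilon)\le\Big(\frac2{\sqrt\alpha\,\varepsilon}\Big)^{29/\sqrt\alpha}.$$
This is achieved by a method all of whose realizations belong to $U_{\rm ad}$.

(b) If $A$ is the identity, accuracy $\varepsilon$ is achieved with an expected number of at most
$$C\,n\,\big(\|c_0\|_\infty+(\alpha\varepsilon)^{-2}\big)\Big(\frac4{\sqrt\alpha\,\varepsilon}\Big)^{29/\sqrt\alpha}$$
operations per value of the control, where $C$ is an absolute constant. An operation is an arithmetic step, the drawing of a scalar random number, an evaluation of $z,c_0,u_a$ or $u_b$, or a membership test for $\Omega$ or $\Omega_o$.

The lower bounds concern families of problems (1) on cylinders $\Omega=\omega\times(0,\ell)^{n-2}$, where $\omega$ is a fixed disc. Within a family $\alpha$ is fixed, and
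$$A=\operatorname{diag}(\sigma,\sigma,\rho,\dots,\rho),\qquad c_0=\rho .$$
The smooth functions $\sigma,\rho$, the bounds and the observation set depend on the first two variables only, and not on $n$ or $\ell$. Such a family is called *$\gamma$-hard* if
$$N(\varepsilon)\ge\varepsilon^{-\gamma}\qquad\text{whenever }\ \varepsilon\le\varepsilon_0,\quad n\ge C\gamma\ln(1/\varepsilon),\quad\ell\ge\ell_0(n,\varepsilon).$$
Here $C$ is an absolute constant, while $\varepsilon_0>0$ and $\ell_0$ may depend on the family and on $\gamma$.

**Theorem 1.3.** There are absolute constants $c,\alpha_0>0$ such that the following holds.

(a) For every $\alpha\le\alpha_0$ there is a $c\,\alpha^{-1/2}$-hard family with control and observation subdomains.

(b) For every $\alpha\le\alpha_0$ there is a $c\,\alpha^{-1/4}$-hard family with $\Omega_o=\Omega$, $u_a\equiv0$ and $u_b\equiv1$.

(c) For every $\gamma\ge1$ and all sufficiently small $\alpha$, depending on $\gamma$, there is a $\gamma$-hard family with $\mathcal A=-\Delta+1$ and with control and observation subdomains.

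Let $p(\alpha)$ be the infimum of all $p$ for which a bound $N(\varepsilon)\le C'n^q\varepsilon^{-p}$, with some $C'$ and $q$, holds for all problems (1) with parameter $\alpha$. The two theorems give
$$c\,\alpha^{-1/2}\le p(\alpha)\le29\,\alpha^{-1/2}\qquad(\alpha\le\alpha_0).$$
Part (b) of Theorem 1.3 has constant bounds and full observation, as in [9, Section 3]. If its bounds are removed, then $\lceil(\alpha\varepsilon)^{-2}\rceil$ evaluations suffice, see Proposition 3.2. The growth of the exponent there is therefore caused by the constraints.

The ellipticity constants in Theorem 1.3 (a) and (b) depend on $\alpha$, though not on $n$ or $\varepsilon$, and the lower bounds make use of rough targets. The exact order of the exponent for full observation, and for the Laplacian, is not determined here.

The closest earlier work concerns multilevel Picard approximations. These combine fixed point iterations with the multilevel Monte Carlo idea of Heinrich [8] and Giles [7]. They overcome the curse of dimensionality for semilinear heat equations [11] and have been applied to stochastic drift control [17]. Beck/Gonon/Jentzen [4] treat scalar elliptic equations $\Delta y=f(x,y)$ on $\mathbb R^n$, provided that $f(x,y)-\lambda y$ has a Lipschitz constant less than $\lambda$. Their fixed point map is then a contraction. For (1), the corresponding map from [9] is guaranteed to contract only for large $\alpha$, compare Hinze/Vierling [10], and the optimality system has no maximum principle. Multilevel methods for control problems with random coefficients [2, 13] address high dimensional parameters, but keep the spatial grid.

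The method below replaces contraction by monotonicity. It applies multilevel sampling to the forward-reflected-backward iteration of Malitsky/Tam [12]. The sampling error is absorbed by the dissipation of that iteration, a device known from variance reduction for finite sums, see Alacaoglu/Malitsky/Cevher [1]. The lower bounds use the classical passage to Gaussian random data [15]. Their new ingredient is a criterion which converts a complex pole of the linearized optimality system into a cost exponent. A related separation in linear algebra, between diagonally dominant and general positive semidefinite systems, is due to Andoni/Krauthgamer/Pogrow [3].

Section 2 develops the concept in an abstract setting, and Section 3 applies it to (1). Section 4 contains the lower bounds. Section 5 gives the realization by random walks.

## 2 The grid-free concept

Let $U=L^2(X_U)$ and $Z=L^2(X_Z)$ for two $\sigma$-finite measure spaces. Let $S:U\to Z$ be linear and bounded, $z\in Z$ and $0<\alpha\le1$. Suppose that $U_{\rm ad}\subset U$ is nonempty and given by measurable pointwise bounds. The minimizer $u^*$ of $\hat J(u)=\frac12\|Su-z\|^2+\frac\alpha2\|u\|^2$ over $U_{\rm ad}$ is characterized by

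$$(\alpha u^*+S^*(Su^*-z),\,u-u^*)\ge0\qquad\forall\,u\in U_{\rm ad}.\tag{2}$$

Identify $U\times Z$ with $L^2(X)$, where $X$ is the disjoint union of $X_U$ and $X_Z$. Put
$$a:=\sqrt\alpha,\qquad B(u,v):=(S^*v,-Su),\qquad f:=(0,z),\qquad w^*:=\big(u^*,(Su^*-z)/a\big).$$
Then $B^*=-B$ and $\alpha\|w^*\|^2=2\hat J(u^*)$, and (2) takes the form

$$(aw^*+Bw^*+f,\,w-w^*)\ge0\qquad\forall\,w\in U_{\rm ad}\times Z.\tag{3}$$

The projections onto $U_{\rm ad}$ and onto $U_{\rm ad}\times Z$ act pointwise. Both are denoted by $P$.

**Assumption 2.1.** There is a *sampler*, that is, a random pair $(W(x),Y(x))\in\mathbb R\times X$ depending measurably on $x\in X$ and on a random seed, such that for every square integrable $w$

- $\mathbb E[W(x)\,w(Y(x))]=(Bw)(x)$ for almost all $x$, and
- $\int_X\mathbb E|W(x)\,w(Y(x))|^2dx\le\|w\|^2$.

By Jensen's inequality this implies $\|B\|\le1$.

**Definition 2.2.** Random functions $w_k=(u_k,v_k)$ and their increments $d_k=w_k-w_{k-1}$ are defined by $w_0=d_0=0$ and

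$$w_{k+1}=P\Big(\frac{4w_k-f-g_k}{4+a}\Big),\qquad g_k(x)=\sum_{l=1}^k\frac{c_{kl}}{12^{k-l+1}}\sum_{i=1}^{12^{k-l+1}}W^{kli}(x)\,d_l^{kli}\big(Y^{kli}(x)\big).\tag{4}$$

Here $c_{kk}=2$, and $c_{kl}=1$ for $l<k$. The pairs $(W^{kli},Y^{kli})$ are copies of the sampler, and the $d_l^{kli}$ are copies of the random function $d_l$. All copies are independent of each other and of $w_0,\dots,w_k$. The *discrete control* is $u_k$, and the *discrete state* is $y_k:=z+av_k$.

Both terms of an increment $d_l^{kli}$ come from the same run of the recursion. Once all seeds are fixed, $u_k$ is a function in $U_{\rm ad}$ for $k\ge1$, and (4) evaluates it at any given point.

**Theorem 2.3.** Under Assumption 2.1, for every $k\ge1$,

$$\mathbb E\big(\alpha\|u_k-u^*\|^2+\|y_k-Su^*\|^2\big)\le\frac83\,\hat J(u^*)\Big(1+\frac{\sqrt\alpha}4\Big)^{-k}.\tag{5}$$

The computation of $w_1(x),\dots,w_k(x)$ at one point $x$ needs the target and the bounds at no more than $25^{k-1}$ points. It takes at most $25^{k-1}$ calls of the sampler and $\mathcal O(25^k)$ arithmetic operations.

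**Proof:** The analysis takes place in the Hilbert space of random functions, with inner product $\langle\cdot,\cdot\rangle=\mathbb E(\cdot,\cdot)$ and norm $|\cdot|$. On this space set $\mathbf Bw:=B(\mathbb Ew)$. Since $\langle\mathbf Bw,w'\rangle=(B\mathbb Ew,\mathbb Ew')$, the operator $\mathbf B$ is skew and has norm at most one.

The increments telescope, so that $\mathbb Eg_k=\mathbf B(w_k+d_k)$. The sampling error $r_k:=g_k-\mathbb Eg_k$ has mean zero and is independent of $e_k:=w_k-w^*$. Independence and Assumption 2.1 give

$$\langle r_k,e_k\rangle=0,\qquad|r_k|^2\le\sum_{l=1}^kc_{kl}^2\,12^{-(k-l+1)}|d_l|^2.\tag{6}$$

Test the projection in (4) with $w^*$, test (3) with $w_{k+1}$, add, and take expectations. The result is
$$4\langle d_{k+1},e_{k+1}\rangle+a|e_{k+1}|^2+\langle\mathbf B(e_k+d_k)+r_k,\,e_{k+1}\rangle\le0.$$
By skewness and (6) the last term equals
$$-\langle\mathbf Bd_{k+1},e_{k+1}\rangle+\langle\mathbf Bd_k,e_k\rangle+\langle\mathbf Bd_k+r_k,\,d_{k+1}\rangle.$$
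Moreover,
$$2\langle d_{k+1},e_{k+1}\rangle=|e_{k+1}|^2-|e_k|^2+|d_{k+1}|^2,\qquad|\langle\mathbf Bd_k+r_k,d_{k+1}\rangle|\le\tfrac12|d_k|^2+\tfrac12|r_k|^2+|d_{k+1}|^2.$$
Hence $E_k:=|e_k|^2-\frac12\langle\mathbf Bd_k,e_k\rangle+\frac14|d_k|^2$ satisfies
$$E_{k+1}+\tfrac a2|e_{k+1}|^2+\tfrac14|d_{k+1}|^2\le E_k+\tfrac14|r_k|^2,\qquad\tfrac34|e_k|^2\le E_k\le\tfrac54|e_k|^2+\tfrac12|d_k|^2.$$
With $q:=1+a/4\le5/4$ it follows that
$$qE_{k+1}+\tfrac18|d_{k+1}|^2\le E_k+\tfrac14|r_k|^2.$$

Multiply by $q^k$, sum over $k<K$, and insert (6). The coefficient of $|d_l|^2$ on the left is $q^{l-1}/8$. On the right it is at most
$$\frac{q^{l-1}}4\Big(\frac{3q}{12}+\sum_{i\ge1}\Big(\frac q{12}\Big)^i\Big)\le\frac{q^{l-1}}4\Big(\frac5{16}+\frac5{43}\Big)<\frac{q^{l-1}}8.$$
Thus $q^KE_K\le E_0=\|w^*\|^2$, which implies (5).

Let $N_k$ be the number of points visited in computing $w_1(x),\dots,w_k(x)$, including $x$. Then $N_1=1$, and by induction
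$$N_{k+1}=N_k+\sum_{l=1}^k12^{k-l+1}N_l\le25^{k-1}\Big(1+\frac{300}{13}\Big)\le25^k.$$
Each visited point accounts for one evaluation of the data, at most one sample, and a bounded number of further operations. $\square$

**Corollary 2.4.** In addition let $0\in U_{\rm ad}$, $\|z\|\le1$ and $0<\varepsilon\le1$. Then there is a $k\ge1$ with
$$\mathbb E\|u_k-u^*\|^2\le\varepsilon^2,\qquad25^{k-1}\le\big(2/(\sqrt\alpha\,\varepsilon)\big)^{29/\sqrt\alpha}.$$

**Proof:** Here $\hat J(u^*)\le\frac12$. Take the least $k$ with $q^k\ge4/(3\alpha\varepsilon^2)$. Concavity gives $\ln q\ge a\ln\frac54$, and $2\ln25/\ln\frac54<29$. $\square$

**Remark 2.5.** Suppose that $S$ is an integral operator between subsets of Euclidean spaces, and that the absolute value of its kernel has row and column integrals at most one. The kernel $b$ of $B$ then has the same property. Put $m(x)=\int|b(x,\cdot)|$, draw $Y(x)$ with density $|b(x,\cdot)|/m(x)$, and set $W(x)=m(x)\operatorname{sign}b(x,Y(x))$. If $m(x)=0$, set $W(x)=0$. This is a sampler, because
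$$\int\mathbb E|Ww(Y)|^2dx=\iint m(x)\,|b(x,x')|\,w(x')^2dx'dx\le\|w\|^2.$$
If the row and column integrals are bounded by some $\kappa\ge\sqrt\alpha$, the theory applies to $(S/\kappa,z/\kappa,\alpha/\kappa^2)$ and gives the exponent $29\kappa/\sqrt\alpha$. Symmetry is not needed. For instance, distributed control of the heat equation on $(0,T)$ is covered with $\kappa=\max(T,\sqrt\alpha)$.

## 3 Application to elliptic equations in any dimension

Problem (1) fits into Section 2 with $X_U=\Omega$, $X_Z=\Omega_o$, the measure $dx/|\Omega|$, and $S=\chi_{\Omega_o}\mathcal A^{-1}$. The semigroup $e^{-t\mathcal A}$ has a symmetric kernel $k_t\ge0$, and $c_0\ge1$ gives $\int_\Omega k_t(x,x')dx'\le e^{-t}$, see [6]. Therefore $\mathcal A^{-1}=\int_0^\infty e^{-t\mathcal A}dt$ has a nonnegative kernel with row and column integrals at most one. Remark 2.5 and Corollary 2.4 now prove **Theorem 1.2 (a)**.

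For the states there is also a dimension independent bound without Tikhonov term.

**Corollary 3.1.** Let $u^0$ solve (1) with $\alpha=0$, and let $0<\varepsilon\le1$. Then $Su^0$ can be approximated with root mean square error $\varepsilon$ from at most $(3/\varepsilon)^{29/\varepsilon}$ values of $z$ per point.

**Proof:** Let $u^*$ be the solution for $\alpha=\varepsilon^2$. Adding the two variational inequalities gives
$$\|S(u^*-u^0)\|^2\le\alpha(u^*,u^0-u^*)\le\tfrac\alpha4\|u^0\|^2\le\tfrac{\varepsilon^2}4.$$
Now apply (5) with the least $k$ for which $q^k\ge16/(3\varepsilon^2)$. $\square$

The next result serves as the point of comparison for Theorem 1.3 (b).

**Proposition 3.2.** If $\Omega_o=\Omega$ and $U_{\rm ad}$ is replaced by $L^2(\Omega)$, then $N(\varepsilon)\le\lceil(\alpha\varepsilon)^{-2}\rceil$.

**Proof:** By the spectral theorem,
$$u^*=\mathcal A(\alpha\mathcal A^2+1)^{-1}z=\frac1\alpha\int_0^\infty\cos(t/\sqrt\alpha)\,e^{-t\mathcal A}z\,dt.$$
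The map $z\mapsto\alpha u^*$ thus has a kernel whose absolute row and column integrals are at most one. The mean of $N$ independent samples as in Remark 2.5 approximates $u^*$ with mean square error at most $\alpha^{-2}N^{-1}$. $\square$

## 4 Lower bounds

### 4.1 A spectral criterion

Let $\omega\subset\mathbb R^2$ be the disc of radius $5$ about the origin. Put $d=n-2$ and $Q=(0,\ell)^d$, and write $x=(\xi,x')\in\Omega=\omega\times Q$. For $\sigma,\rho\in C^\infty(\bar\omega)$ with $\sigma>0$ and $\rho\ge1$, the operator from the introduction is
$$\mathcal A=L-\rho(\xi)\Delta_{x'},\qquad L=-\operatorname{div}_\xi(\sigma\nabla_\xi\cdot)+\rho.$$
Let $I\Subset\omega$ be the union of two open discs $I_1,I_3$ of equal radius $r$, with disjoint closures and centers $\xi_1,\xi_3$. Let $\Omega_o=O\times Q$ with a measurable set $O\subset\omega$. Two types of bounds are considered:

- **(B1)** $u_b=-u_a=\chi_I(\xi)$, with arbitrary $O$;
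- **(B2)** $u_a=0$ and $u_b=1$, with $O=\omega$.

In case (B2) the set $I$ is not part of the data. It will be the inactive set of a reference solution.

For $\operatorname{Re}\lambda>0$ define operators on the complex space $L^2(\omega)$ by
$$R(\lambda)=(L+\lambda\rho)^{-1},\qquad M(\lambda)=\alpha+\chi_IR(\lambda)\chi_OR(\lambda)\chi_I,$$
with Dirichlet conditions on $\partial\omega$. The operator $R(\lambda)$ is compact and depends holomorphically on $\lambda$. For real $\lambda$ one has $M(\lambda)\ge\alpha$.

**Proposition 4.1.** Assume (B1) or (B2). Suppose that $M(\lambda_*)$ is not invertible for some $\lambda_*$ with $|\lambda_*-1|\le\tau\le\frac18$. Then the family is $\frac1{10\tau}$-hard.

The proof compares two functions of the frequency. The response of the optimal control has a pole near the real axis. In high dimensions, point evaluations only produce functions which, up to a small error, extend boundedly far beyond that pole. The second fact is the content of the next lemma.

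Let $\Phi_d(t)$ be the mean of $e^{it\theta_1}$ over $\theta$ in the unit sphere of $\mathbb R^d$, and put
$$s(\zeta)=1+\tfrac18(\zeta+\zeta^{-1}).$$
The unit circle is mapped onto $[\frac34,\frac54]$. For $1\le|\zeta|\le2$ one has $|s(\zeta)-1|\le\frac5{16}$, and hence $|\arg s(\zeta)|<\pi/6$.

**Lemma 4.2.** There is an absolute constant $c_1>0$ such that, for all large $d$ and every $t\ge0$, at least one of the following holds:
$$|\Phi_d(t\,s(\zeta))|\le1\ \text{ for }1\le|\zeta|\le2,\qquad\text{or}\qquad|\Phi_d(t\,s(\zeta))|\le e^{-c_1d}\ \text{ for }|\zeta|=1.$$

**Proof:** Let $\nu=d/2-1$. The following facts about the Bessel function $J_\nu$ and its positive zeros $j_{\nu,i}$ are classical [16]:
$$\Phi_d(v)=\Gamma(\nu+1)\Big(\frac2v\Big)^\nu J_\nu(v)=\prod_i\Big(1-\frac{v^2}{j_{\nu,i}^2}\Big),\qquad j_{\nu,i}>\nu,\qquad\sum_ij_{\nu,i}^{-2}=\frac1{4\nu+4},$$
and $|J_\nu|\le1$ on the positive axis.

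If $t\le\nu/2$, then $v=ts(\zeta)$ satisfies $|v|\le\nu$ and $|\arg v^2|\le\pi/3$. Every factor of the product then has modulus at most one.

If $t>\nu/2$ and $|\zeta|=1$, then $v$ is real and $v\ge3\nu/8$. For $v\le\nu$ the product lies between $0$ and $\exp(-v^2/(4\nu+4))$. For $v\ge\nu$ one has $|\Phi_d(v)|\le\Gamma(\nu+1)(2/\nu)^\nu=\mathcal O(\sqrt\nu\,(2/e)^\nu)$. $\square$

A standard residual estimate is also needed. Every $u\in L^2(\Omega)$ satisfies

$$\|u-u^*\|\le(1+\alpha^{-1})\,\big\|u-P\big(-\alpha^{-1}S^*(Su-z)\big)\big\|.\tag{7}$$

Indeed, let $v$ be the projection on the right. It solves (2) with the additional term $S^*S(u-v)$. Adding the inequalities for $v$ and $u^*$ gives $\alpha\|v-u^*\|\le\|u-v\|$.

**Proof of Proposition 4.1:** Constants $c,C$ in this proof may depend on $\alpha$ and on the data on $\omega$. They do not depend on $d,\ell,\varepsilon,N$, or on the parameters $j,\delta$ introduced below.

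*Step 1: A functional which detects the pole.* The operator $M(\lambda)-\alpha$ is compact, and $M(1)$ is invertible. By the analytic Fredholm theorem [14, Theorem VI.14], $M^{-1}$ is meromorphic for $\operatorname{Re}\lambda>0$. Put $F=M^{-1}\chi_IR\chi_O$. Since
$$\alpha M^{-1}=\mathrm{Id}-FR\chi_I,$$
the function $F$ has a pole at $\lambda_*$. Bounded real functions span a dense subspace. Hence there are real $\varphi,\psi$ on $\omega$ with $|\varphi|,|\psi|\le1$ such that $\int_\omega\varphi\,F(\lambda)\psi\,d\xi$ has a pole at $\lambda_*$. Define
$$\hat u(s)=F(s^2)\psi,\quad\hat y(s)=R(s^2)\hat u(s),\quad\hat p(s)=R(s^2)\chi_O(\hat y(s)-\psi),\quad g(s)=\int_\omega\varphi\,\hat u(s)\,d\xi.$$
Then $\alpha\hat u=-\chi_I\hat p$. For $s\in[\frac34,\frac54]$ the functions $\hat y,\hat p$ are real. They are uniformly bounded in $H^2(\omega)\cap H_0^1(\omega)$, and so in $C(\bar\omega)$.

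Choose $\zeta_*$ with $|\zeta_*|\ge1$ and $s(\zeta_*)=\sqrt{\lambda_*}$. Since $\lambda_*$ is not real and $|\zeta_*|-|\zeta_*|^{-1}\le8\tau$,
$$1<|\zeta_*|\le e^{4\tau}<2.$$
Fix a polynomial $\Pi$ such that the only pole of $\Pi(\zeta)g(s(\zeta))$ in $1\le|\zeta|\le2$ is a simple one at $\zeta_*$. For functions $G$ on $[\frac34,\frac54]$ and $j\in\mathbb N$ set
$$\Lambda_jG=\frac1{2\pi i}\oint_{|\zeta|=1}\Pi(\zeta)\,G(s(\zeta))\,\zeta^{-j-1}d\zeta.$$
Let $\mu$ be the distribution of $s(\zeta)$ for $\zeta$ uniform on the unit circle. For large $j$, for $d\ge j/c_1$, and for all $t\ge0$,

$$|\Lambda_jG|\le C\|G\|_{L^2(\mu)},\qquad|\Lambda_jg|\ge c\,e^{-4\tau j},\qquad|\Lambda_j\Phi_d(t\,\cdot)|\le C2^{-j}.\tag{8}$$

The first bound is immediate. For the second, move the contour to $|\zeta|=2$. This gives a fixed nonzero multiple of $\zeta_*^{-j-1}$, plus $\mathcal O(2^{-j})$. The third follows from Lemma 4.2, by the same change of contour in the first alternative and directly in the second.

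*Step 2: A reference solution.* In case (B1) put $u_0=y_0=p_0=z_0=0$. In case (B2) put
$$b_0(\xi)=-\kappa\,(25-|\xi|^2)(|\xi-\xi_1|^2-r^2)(|\xi-\xi_3|^2-r^2),$$
$$p_0=-\alpha b_0,\qquad u_0=\max(b_0,0),\qquad y_0=L^{-1}u_0,\qquad z_0=y_0-Lp_0,$$
with $\kappa>0$ so small that $|b_0|,|z_0|\le\frac12$. Then $\{b_0>0\}=I$ in $\omega$. The gradient of $b_0$ does not vanish on its zero set, so that

$$|\{\xi\in\omega;\ |b_0(\xi)|\le t\}|\le Ct.\tag{9}$$

In both cases $Ly_0=u_0$, $Lp_0=\chi_O(y_0-z_0)$ and $u_0=P(-p_0/\alpha)$.

*Step 3: Random targets.* Let $\pi_d$ be the rotation invariant probability measure on $\mathbb R^d$ under which $|k|$ has distribution $\mu$. Let $\mathcal W_1,\mathcal W_2$ be independent Gaussian white noises with intensity $\pi_d$. For a scalar or Hilbert space valued function $G\in L^2(\mu)$ put
$$\mathcal Z[G](x')=\int G(|k|)\big(\cos(k\cdot x')\,d\mathcal W_1(k)+\sin(k\cdot x')\,d\mathcal W_2(k)\big).$$
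This Gaussian field is stationary. It is smooth in $x'$ because $\pi_d$ has compact support, and $-\Delta_{x'}\mathcal Z[G]=\mathcal Z[s^2G]$. Consequently the fields $u_1=\mathcal Z[\hat u]$, $y_1=\mathcal Z[\hat y]$, $p_1=\mathcal Z[\hat p]$ and $z_1=\psi\,\mathcal Z[1]$ satisfy, on $\omega\times\mathbb R^d$,
$$\mathcal Ay_1=u_1,\qquad\mathcal Ap_1=\chi_O(y_1-z_1),\qquad u_1=\chi_Ib_1,\quad\text{where }b_1:=-p_1/\alpha.$$
The variance of $b_1(x)$ is bounded uniformly in $x$ and $d$.

Divide $Q$ into $J$ congruent cubes $Q_i$ with centers $x_i'$. Let $Z_i=\mathcal Z[1](x_i')+\vartheta_i$, where the $\vartheta_i$ are further independent standard normal variables. For $0<\delta\le1$ define the admissible target
$$z=P_{[-1,1]}\big(z_0+\delta\psi Z_i\big)\quad\text{on }\omega\times Q_i,$$
where $P_{[-1,1]}$ denotes truncation. Let $u^*$ be the corresponding optimal control.

*Step 4: Linearization.* The claim is that, if first $\ell$ and then $J$ are taken large enough,

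$$\mathbb E\|u^*-u_0-\delta u_1\|^2\le C\delta^3.\tag{10}$$

Put $\tilde u=u_0+\delta u_1$ and $\tilde z=z_0+\delta z_1$. Let $\eta\in C_c^\infty(Q)$ equal one on $(1,\ell-1)^d$, with derivatives up to order two bounded independently of $\ell$. The functions $\tilde y=\eta(y_0+\delta y_1)$ and $\tilde p=\eta(p_0+\delta p_1)$ belong to $H_0^1(\Omega)$. The three residuals
$$\mathcal A\tilde y-\tilde u,\qquad\mathcal A\tilde p-\chi_O(\tilde y-\tilde z),\qquad\tilde p-p_0-\delta p_1$$
vanish for $x'\in(1,\ell-1)^d$. Elsewhere their mean squares in $L^2(\omega)$ are bounded independently of $x'$ and $\ell$, by stationarity. The norm $\|\cdot\|$ is an average over $\Omega$, and $\|\mathcal A^{-1}\|\le1$. Therefore

$$\mathbb E\|S^*(S\tilde u-\tilde z)-p_0-\delta p_1\|^2\to0\qquad(\ell\to\infty).\tag{11}$$

Next, $z-\tilde z$ consists of three parts.

- The truncation error is at most $\delta^2Z_i^2$, since $|z_0|\le\frac12$.
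- The error from replacing $\mathcal Z[1](x')$ by $\mathcal Z[1](x_i')$ tends to zero in mean square as $J\to\infty$.
- The last part is $\delta\psi\sum_i\vartheta_i\chi_{Q_i}$. The functions $f_i=\chi_O\psi\chi_{Q_i}$ are orthogonal, with $\|f_i\|^2\le1/J$. The image of this part under $S^*$ has mean square $\delta^2\sum_i\|\mathcal A^{-1}f_i\|^2$. This is at most the mean of the $J$ largest eigenvalues of the compact operator $\mathcal A^{-2}$, and so tends to zero.

For large $J$ it follows that

$$\mathbb E\|S^*(z-\tilde z)\|^2\le C\delta^4.\tag{12}$$

Finally let $D=\tilde u-P(-(p_0+\delta p_1)/\alpha)$. In case (B1), $|D|\le\delta^2b_1^2$. In case (B2), $|D|\le\delta|b_1|$, and $D=0$ where $\delta|b_1|<|b_0|$. The fourth moments of $b_1$ are bounded, so in this case
$$\mathbb E\,D(x)^2\le C\delta^2\min\big(1,\delta^2/b_0(\xi)^2\big).$$
With (9) one obtains $\mathbb E\|D\|^2\le C\delta^3$ in both cases. Together with (11), (12) and (7), this proves (10).

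*Step 5: What $N$ evaluations reveal.* Consider a method with $N$ evaluations and accuracy $\varepsilon$. Take $\delta=\varepsilon^{2/3}$ and put
$$e(x)^2=\mathbb E\big|\delta^{-1}(\mathsf u(x)-u_0(\xi))-u_1(x)\big|^2.$$
The expectation covers both the target and the method. By (10), $\|e\|\le C\varepsilon^{1/3}$.

Fix $x$ and the random numbers of the method. Each value of $z$ is a function of a single $Z_i$, and it may be assumed that this $Z_i$ is disclosed. Consider a fixed list of at most $N$ indices. The event that exactly this list is queried depends only on the listed $Z_i$, and so does the output on that event. All variables are jointly Gaussian. Hence the difference between $u_1(x)$ and its best linear prediction from the listed $Z_i$ is independent of them. Summing over the finitely many lists shows that $e(x)^2$ is at least the smallest of these linear prediction errors.

Thus there are real weights $a_i$, at most $N$ of them nonzero, such that
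$$\begin{aligned}e(x)^2&\ge\mathbb E\Big|u_1(x)-\sum_ia_iZ_i\Big|^2=\int\Big|\hat u(|k|)(\xi)-\sum_ia_ie^{\mathrm ik\cdot(x_i'-x')}\Big|^2d\pi_d(k)+\sum_ia_i^2\\&\ge\Big\|\hat u(\cdot)(\xi)-\sum_ia_i\Phi_d(|x_i'-x'|\,\cdot)\Big\|_{L^2(\mu)}^2+\sum_ia_i^2.\end{aligned}$$
The last step is Jensen's inequality on spheres. In particular $\sum_i|a_i|\le\sqrt N\,e(x)$, and (8) yields
$$|\Lambda_j\hat u(\cdot)(\xi)|\le C\,e(x)\,(1+\sqrt N\,2^{-j}).$$
Multiply by $|\varphi(\xi)|$ and average over $\Omega$. With the lower bound in (8) this gives
$$c\,e^{-4\tau j}\le C\varepsilon^{1/3}(1+\sqrt N\,2^{-j}).$$

Now choose $j=\lfloor\ln(1/\varepsilon)/(13\tau)\rfloor$. The left hand side is at least $c\,\varepsilon^{4/13}$, and $\frac4{13}<\frac13$. For small $\varepsilon$ this forces $\sqrt N\ge2^{j+1}$, whence
$$N\ge\varepsilon^{-\ln4/(13\tau)}\ge\varepsilon^{-1/(10\tau)}.$$
The only condition on the dimension was $d\ge j/c_1$, and $j\le\frac1{10\tau}\ln(1/\varepsilon)$. $\square$

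### 4.2 Construction of the examples

It remains to produce points near $\lambda=1$ at which $M$ is not invertible. They are first found for matrices and then transferred by the following observation.

**Lemma 4.3.** Let $M,M_0$ be operator functions which are holomorphic near a closed disc. Suppose that $\|M_0^{-1}\|\le\kappa$ on the boundary circle and that $M_0$ is not invertible at some interior point. If $\|M-M_0\|\le1/(4\kappa)$ on the disc, then $M$ is not invertible at some point of the disc.

**Proof:** Suppose the contrary. A Neumann series gives $\|M^{-1}\|\le2\kappa$ on the circle, and the maximum principle extends this to the disc. A second Neumann series then inverts $M_0$ everywhere in the disc. $\square$

The next lemma imitates an electrical network by a conductivity of high contrast. Constructions of this kind are familiar from spectral geometry, see Colin de Verdière [5].

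Let $D_1,\dots,D_5$ be axis parallel squares of area at most one, centered at
$$(-2,-2),\quad(-2,2),\quad(2,2),\quad(2,-2),\quad(0,-2).$$
Let $I_1,I_3$ be the discs inscribed in $D_1,D_3$, where $|D_1|=|D_3|$. Join the squares in the cycle $1,2,3,4,5,1$. Give the edge $23$ the conductance $k_{23}=4$, and all other edges the conductance one. Put
$$K(\lambda)=(1+\lambda)\,\mathrm{Id}+\begin{pmatrix}2&-1&0&0&-1\\-1&5&-4&0&0\\0&-4&5&-1&0\\0&0&-1&2&-1\\-1&0&0&-1&2\end{pmatrix},\qquad E(\lambda)f=\sum_{i\in\{1,3\}}\chi_{I_i}\sum_{j=1}^5(K(\lambda)^{-1})_{ij}\int_{D_j}f.$$

**Lemma 4.4.** There is a sequence of smooth coefficients $\sigma>0$, $\rho\ge1$ along which $\chi_IR(\lambda)\to E(\lambda)$ in operator norm, uniformly for $|\lambda-1|\le\frac12$.

**Proof:** Piecewise constant coefficients are used first. Let $\rho=1/|D_i|$ on $D_i$, and $\rho=1$ elsewhere. Connect neighboring squares by straight channels of width $t$ along the segments between their centers, and let $\ell_{ij}$ be the channel lengths. Put $\sigma=t^{-2}$ on the squares, $\sigma=k_{ij}\ell_{ij}/t$ on the channels, and $\sigma=t$ elsewhere.

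Let $t\to0$, $\lambda_t\to\lambda$ and $f_t\rightharpoonup f$ in $L^2(\omega)$, and put $y_t=R(\lambda_t)f_t$. Since $E$ has finite rank, it suffices to show that $\chi_Iy_t\to E(\lambda)f$ strongly.

The energy $\int_\omega\sigma|\nabla y_t|^2+\rho|y_t|^2$ is bounded. Along a subsequence, therefore, $y_t\rightharpoonup y$ in $L^2(\omega)$, and $y_t$ converges in $H^1(D_i)$ to a constant $Y_i$. By the trace and Poincaré inequalities, the mean of $y_t$ over the end of a channel at $D_i$ differs from its mean over $D_i$ by at most
$$Ct^{-1/2}\|\nabla y_t\|_{L^2(D_i)}\le Ct^{1/2}.$$
So these end means also tend to $Y_i$.

For a fixed Lipschitz test function, the diffusion term from the region where $\sigma=t$ is $\mathcal O(t^{1/2})$. Test functions supported away from the squares and segments thus give $(1+\lambda)y=f$ almost everywhere outside the squares.

Now test with a fixed Lipschitz function of compact support which equals one on $D_i$, vanishes on the other squares, and is affine in the axial variable on each channel. The channel from $D_i$ to $D_j$ contributes $k_{ij}$ times the difference of its two end means. The terms of order zero outside the squares cancel in the limit. What remains is
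$$\sum_jk_{ij}(Y_i-Y_j)+(1+\lambda)Y_i=\int_{D_i}f,$$
where $j$ runs over the neighbors of $i$. This system has the matrix $K(\lambda)$, which identifies the limit.

Finally fix $t$ and mollify $\sigma$ and $\rho$. The mollified coefficients keep their upper and lower bounds and converge almost everywhere. For convergent $\lambda$ and weakly convergent right hand sides, the solutions then converge weakly in $H_0^1(\omega)$, hence strongly in $L^2(\omega)$. So the resolvents converge in norm, uniformly in $\lambda$. A diagonal sequence has the required property. $\square$

**Proof of Theorem 1.3 (a) and (b):** The operator $R(\lambda)$ equals its transpose with respect to the bilinear pairing $\int_\omega fg$. By Lemma 4.4, $M$ can therefore be made arbitrarily close to
$$M_0=\alpha+E\chi_OE^{\mathsf T}.$$
The operator $M_0$ leaves the span of $\chi_{I_1},\chi_{I_3}$ invariant and equals $\alpha$ on its orthogonal complement.

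Let $V(\lambda)$ be the submatrix of $K(\lambda)^{-1}$ with rows $2,4$ and columns $1,3$. Let $\tilde V(\lambda)$ be the one with rows $1,3,5$ and the same columns. Put $\beta=|I_1|=\frac\pi4|D_1|$. The two cases use the following data.

- For (a), take (B1), all $|D_i|=1$, and $O=D_2\cup D_4$. Put $\theta=\alpha^{1/2}$ and $T=\frac4\pi\mathrm{Id}$.
- For (b), take (B2), $|D_2|=|D_4|=1$, and $|D_1|=|D_3|=|D_5|=\sqrt\alpha$. Put $\theta=\alpha^{1/4}$ and $T=\frac4\pi\mathrm{Id}+\tilde V^{\mathsf T}\tilde V$.

In both cases the matrix of $M_0$ on the invariant plane is
$$\beta\,(V^{\mathsf T}V+\theta^2T).$$
The matrices $V$ and $T$ do not depend on $\alpha$, and $T(1)$ is positive definite. Jacobi's formula for the minors of an inverse gives
$$\det V(\lambda)=\frac{\pm1}{\det K(\lambda)}\det\begin{pmatrix}-1&-4&0\\0&-1&-1\\-1&0&3+\lambda\end{pmatrix}=\pm\frac{\lambda-1}{\det K(\lambda)}.$$
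This zero is simple, so the real matrix $V(1)$ has rank one. Hence $b:=\operatorname{tr}(\operatorname{adj}(V^{\mathsf T}V)\,T)|_{\lambda=1}$ is positive. Now
$$\det(V^{\mathsf T}V+\theta^2T)=(\det V)^2+\theta^2\operatorname{tr}(\operatorname{adj}(V^{\mathsf T}V)\,T)+\theta^4\det T.$$
Substitute $\lambda=1+\theta v$ and divide by $\theta^2$. As $\theta\to0$, the result converges locally uniformly to $v^2/(\det K(1))^2+b$.

By Hurwitz's theorem there is an absolute constant $C_1$ such that, for small $\theta$, the determinant has a zero with $|\lambda-1|<C_1\theta$. Its zeros are isolated. Lemmas 4.3 and 4.4, applied on a disc about $1$ of suitable radius between $C_1\theta$ and $2C_1\theta$, provide smooth coefficients for which $M$ is not invertible somewhere in that disc. Proposition 4.1 with $\tau=2C_1\theta$ gives the exponent $1/(20C_1\theta)$. $\square$

**Proof of Theorem 1.3 (c):** Let $\sigma=\rho=1$, and let $G_\lambda$ be the Green function of $-\Delta+1+\lambda$ on $\omega$. Place four points in the order $\xi_3,\xi_2,\xi_1,\xi_4$ on a segment of length one through the origin. Write $G_{ij}=G_\lambda(\xi_i,\xi_j)$ and let $V=(G_{ij})_{i=2,4;\ j=1,3}$, so that
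$$\det V=G_{21}G_{43}-G_{23}G_{41}.$$
At $\lambda=1$ this tends to $+\infty$ as $\xi_2\to\xi_1$, and to $-\infty$ as $\xi_2\to\xi_3$. Fix $\xi_2$ such that $\det V(1)=0$.

The function $\det V$ does not vanish identically. Indeed, for real $\lambda$ the maximum principle shows that $G_{ij}$ differs from the fundamental solution $\frac1{2\pi}K_0(\sqrt{1+\lambda}\,|\xi_i-\xi_j|)$ by at most $\frac1{2\pi}K_0(4\sqrt{1+\lambda})$, where $K_0$ is the modified Bessel function. Hence $\lambda^{-1/2}\ln G_{ij}\to-|\xi_i-\xi_j|$ as $\lambda\to\infty$. Because
$$|\xi_2-\xi_1|+|\xi_4-\xi_3|>|\xi_2-\xi_3|+|\xi_4-\xi_1|,$$
the determinant is negative for large $\lambda$.

Put $\tau=1/(10\gamma)$. By Hurwitz's theorem there is a $\theta>0$ for which $\det(V^{\mathsf T}V+\theta^2)$ has a zero with $|\lambda-1|<\tau/2$.

Take (B1), where $I$ consists of the discs of radius $r$ about $\xi_1,\xi_3$, and $O$ of those about $\xi_2,\xi_4$. The radius is determined by $\beta:=\pi r^2=\sqrt\alpha/\theta$. The Green function is continuous off the diagonal. As $\alpha\to0$, the operator $\beta^{-1}\chi_OR\chi_I$ therefore differs by $o(1)$ in norm from the operator which acts by the matrix $V$ between the normalized indicator functions of the discs. This holds uniformly for $|\lambda-1|\le\tau$. Consequently $\beta^{-2}M$ differs by $o(1)$ from the direct sum of $V^{\mathsf T}V+\theta^2$ and $\theta^2\mathrm{Id}$. For small $\alpha$, Lemma 4.3 and Proposition 4.1 give the claim. $\square$

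## 5 Realization by random walks

The sampler of Section 3 presupposes knowledge of the Green function. For $\mathcal A=-\Delta+c_0$ it can be replaced by a random walk which only evaluates $c_0$ and tests membership in $\Omega$.

Let $h>0$ satisfy $h^2\|c_0\|_\infty\le1$. Define $c_h=c_0$ in $\Omega$ and $c_h=h^{-2}$ outside of $\Omega$.

**Algorithm 5.1.** (Random walk started at $x$)

1. Set $Y=x$.
2. Draw a standard exponential number $t$ and a standard normal vector $v\in\mathbb R^n$. Replace $Y$ by $Y+h\sqrt{2t}\,v$.
3. With probability $1-h^2c_h(Y)$ go to 2.
4. Return $Y$ and $W=\chi_\Omega(Y)/c_h(Y)$.

Since $c_h\ge1$, the expected number of steps is at most $h^{-2}$. Each step takes $\mathcal O(n)$ operations.

**Proposition 5.2.** The operator $(R_hf)(x):=\mathbb E[Wf(Y)]$ on $L^2(\Omega)$ is symmetric and preserves positivity. It satisfies $R_h1\le1$ and
$$\|R_h-\mathcal A^{-1}\|\le h.$$

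**Proof:** Step 2 has the transition operator $\Gamma=(1-h^2\Delta)^{-1}$ on $\mathbb R^n$. Extend $f$ by zero. Summation over the number of steps gives
$$R_hf=\sum_{j\ge0}\big(\Gamma(1-h^2c_h)\big)^j\,\Gamma h^2f=(-\Delta+c_h)^{-1}f.$$
This shows symmetry. Positivity and $R_h1\le1$ follow from $0\le W\le1$. The series also shows that, for nonnegative $f$, the value increases when $f$ is increased or $c_h$ is decreased.

Let $x\in\partial\Omega$. By convexity, $\Omega$ lies in a half space whose boundary passes through $x$. Replace $\chi_\Omega$ by the indicator function of this half space, and replace $c_h$ by $1$ inside the half space. The resulting problem is one dimensional:
$$-y''+y=1\quad(t<0),\qquad-y''+h^{-2}y=0\quad(t>0).$$
Its bounded $C^1$ solution has $y(0)=h/(1+h)$. Thus $0\le R_hf\le h$ on $\partial\Omega$ whenever $0\le f\le1$.

The difference $(R_h-\mathcal A^{-1})f$ solves the homogeneous equation in $\Omega$. By the weak maximum principle it lies between $0$ and $h$. So $R_h-\mathcal A^{-1}$ preserves positivity and has norm at most $h$ on $L^\infty(\Omega)$. The same bound holds on $L^1(\Omega)$ by symmetry, and on $L^2(\Omega)$ by interpolation. $\square$

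**Proof of Theorem 1.2 (b):** Put $S_h=\chi_{\Omega_o}R_h$. Let $u_h^*$ be the variationally discretized control of [9], that is, the minimizer over $U_{\rm ad}$ with $S_h$ in place of $S$. As in the proof of [9, Theorem 2.5], adding the two variational inequalities yields
$$\alpha\|u^*-u_h^*\|\le\|(S^*S-S_h^*S_h)u^*\|+\|(S^*-S_h^*)z\|\le3h.$$
Choose $h=\min(\alpha\varepsilon/6,\|c_0\|_\infty^{-1/2})$. Then $\|u^*-u_h^*\|\le\varepsilon/2$.

Algorithm 5.1 provides a sampler for $S_h$. For $x\in X_U$, regard $Y$ as a point of $X_Z$ and use the weight $W\chi_{\Omega_o}(Y)$. For $x\in X_Z$, regard $Y$ as a point of $X_U$ and use the weight $-W$. Samples with weight zero contribute zero. Since $W^2\le W$,
$$\int_\Omega\mathbb E|Wf(Y)|^2dx\le\int_\Omega R_h(f^2)\,dx=\int_\Omega f^2\,R_h1\,dx\le\int_\Omega f^2dx.$$
Hence Assumption 2.1 holds.

Corollary 2.4, with $\varepsilon/2$ in place of $\varepsilon$, approximates $u_h^*$ from at most $(4/(\sqrt\alpha\,\varepsilon))^{29/\sqrt\alpha}$ visited points. Each of them costs $\mathcal O(nh^{-2})$ operations in expectation. The triangle inequality completes the proof. $\square$

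The constants $12$, $25$ and $29$ were chosen for a short proof. No claim is made about the practical efficiency of the method with these values.
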